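\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Hel}{\mathsf H}

\title{Time-Uniform Small-Noise Expansions in Nonlinear Filtering\\ for a Class of Anosov Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper establishes a small-system-noise expansion of the nonlinear filter, to every order and uniformly over all times, for a class of chaotic signals. The drift generates a mixing Anosov flow whose strong foliations are not jointly integrable and whose stable holonomies are H\"older of every exponent below one. The system noise is elliptic and of size $\e$, the initial density is smooth and positive, and the sensor is any smooth function. The expansion holds in probability, with coefficients computed from the latest $\e^{-\eta}$ units of observation for a small $\eta>0$. The mean-square error has a time-uniform expansion in $\e^2$ with no such window. We also prove that the filter without system noise forgets smooth positive priors faster than any power of time. For volume-preserving Anosov flows in dimension three, the error has a time-uniform expansion for all sensors if and only if the flow is mixing.
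\end{abstract}

\section{Introduction}

A filter computes the conditional law of a hidden process from noisy observations, and in tracking and data assimilation it has to do so indefinitely. Apart from linear Gaussian models and a few exceptional ones, no finite-dimensional equation for this law is to be expected \citep{HMS,BC}. When the randomness in the dynamics is weak, as in
\begin{align}
 dX_t&=\alpha(X_t)\,dt+\e\sum_{i=1}^{m}\beta_i(X_t)\circ dV_t^i,\label{eq:X}\\
 dY_t&=h(X_t)\,dt+dW_t,\qquad Y_0=0,\label{eq:Y}
\end{align}
one may try to expand the filter $\pi_t^\e(f)=E[f(X_t)\mid\mathcal Y_t]$ in $\e$. Such an expansion was justified by \citet{Ka}. Its coefficients were reduced to finite-dimensional recursions by \citet{Kb,Kc}, and it was tested on the Lorenz system by \citet{KT}.

The remainder estimates in these works concern a fixed interval $[0,T]$. If the flow of $\alpha$ is chaotic, the derivatives of $X_t$ in $\e$ grow exponentially with $t$, and term-by-term estimates give nothing after a time of order $\log(1/\e)$. We ask whether an expansion nevertheless holds for all time. Three lines of research bear on this question.

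\textbf{(i) Stability at a fixed noise level.}
For an elliptic signal on a compact manifold, the filter forgets its prior exponentially fast \citep{AZ}. Other approaches use the conditional law of the initial state \citep{CL,KM}. To pass to $\e\to0$ one needs to know how the rate depends on $\e$, and the rate obtained from ellipticity alone degenerates too quickly.

\textbf{(ii) Filtering of deterministic chaos.}
\citet{Lalley} showed that homoclinic orbits prevent the exact recovery of a hyperbolic trajectory from observations with Gaussian noise. Stability of the filter is known for expanding maps \citep{BD} and for hyperbolic diffeomorphisms \citep{OKB}. These are discrete-time systems, in which every direction is expanded or contracted.

\textbf{(iii) Response theory.}
Without observations, the statistics of hyperbolic maps and flows depend smoothly on perturbations \citep{GL,BL,DZ}, and there are versions for random compositions of maps \citep{CN}. For flows, rates of convergence to equilibrium are usually obtained from resolvent estimates, following \citet{Dol98}. The filtering equation has a random, time-dependent potential of arbitrary size, so those estimates do not apply to it.

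We consider Anosov flows that satisfy [A2] and [A3] below. They include all mixing volume-preserving Anosov flows in dimension three, and hence the geodesic flow of every closed surface of negative curvature. For elliptic noise, a smooth positive initial density, and smooth $h$ and $f$, we prove the following.
\begin{itemize}
\item For every $N$ and all small $\eta>0$,
\[
 \pi_t^\e(f)=\sum_{n=0}^N\e^{2n}c_n(t,\e^{-\eta})+O_P(\e^{2N+2})\qquad\text{uniformly in }t\ge0 .
\]
Here $c_n(t,T)$ is the ordinary finite-horizon coefficient, computed from the last $t\wedge T$ units of observation (Theorem~\ref{thm:main}).
\item The mean-square error has an expansion in $\e^2$, uniform in $t\geq0$. Its coefficients do not depend on $\e$ and converge as $t\to\infty$ (Theorem~\ref{thm:mse}).
\item The filter forgets any prior in a time shorter than every power of $1/\e$ (Theorem~\ref{thm:forget}). At $\e=0$ it forgets smooth positive priors faster than any power of $t$ (Corollary~\ref{cor:zero}).
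\end{itemize}
No smallness or observability condition is imposed on $h$. To our knowledge, neither a time-uniform expansion nor stability at $\e=0$ for arbitrary sensors was previously known for any Anosov flow.

The main difficulty is the direction of the flow, which is neither expanded nor contracted. Observations accumulate information about the phase of the signal, and the system noise erodes that information only slowly. For a flow that is not mixing, this produces an error of order $\e$, which no expansion in $\e^2$ can reproduce.

The proof has two ingredients. First, integration by parts on the space of trajectories replaces the exponential growth of the coefficients by polynomial growth. Second, we couple two signals so that they produce the same observation and end at the same point. The time lag between them is removed by short detours which the observation cannot detect. Keeping a lag of size $\theta$ costs $\theta^2$ per unit time, whereas detours that change the lag by at most $\theta$ occur at a rate close to $\theta$. The coupling therefore works for sensors of any strength. Interpolation in $\e$ then turns the polynomial bounds into uniform ones.

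Section~\ref{sec:setup} gives the assumptions and defines the coefficients. Section~\ref{sec:example} treats the non-mixing example. Section~\ref{sec:poly} proves the polynomial bounds, and Section~\ref{sec:coupling} constructs the coupling. The expansions are derived in Section~\ref{sec:main}, and Section~\ref{sec:discussion} discusses their scope.

\section{Problem setup and preliminary results}\label{sec:setup}

\subsection{Setup}
Let $M$ be a closed connected manifold of dimension $d$. Let $\alpha,\beta_1,\dots,\beta_m$ be smooth vector fields, and let $h:M\to\mathbb R^{d_2}$ and $f:M\to\mathbb R$ be smooth. In \eqref{eq:X}--\eqref{eq:Y}, $V$ and $W$ are standard Brownian motions, and $X_0,V,W$ are independent. We write $P^\e_\mu$ for the law of the model when $X_0$ has law $\mu$. We write $\mathcal Y_t$ for the observation $\sigma$-field and $\pi_t^{\e,\mu}$ for the conditional law of $X_t$ given $\mathcal Y_t$. A probability measure $\nu$ with smooth positive density is fixed, and the index $\mu$ is omitted when $\mu=\nu$.

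Let $\phi_t$ be the flow of $\alpha$, and $\Phi^\e_{s,t}$ the stochastic flow of \eqref{eq:X}. The flow $\phi$ is \emph{Anosov} if there is an invariant splitting $TM=E^s\oplus\mathbb R\alpha\oplus E^u$ such that $D\phi_t|_{E^s}$ and $D\phi_{-t}|_{E^u}$ decay exponentially as $t\to\infty$. Put $d_u=\dim E^u$, and let $W^s,W^u$ be the strong foliations.

Let $B,B'$ be small nearby $d_u$-dimensional discs transversal to $E^s\oplus\mathbb R\alpha$. Sliding along weak stable leaves defines a map $\Psi$ from $B$ to $B'$ and a continuous \emph{lag} $\tau$, through
\begin{equation}\label{eq:lag}
 \phi_{\tau(z)}z\in W^s_{\rm loc}(\Psi z).
\end{equation}
The foliations are \emph{jointly integrable} if $\tau$ is locally constant whenever $B$ and $B'$ are pieces of leaves of $W^u$. We assume:
\begin{itemize}
\item[{[A1]}] The vectors $\beta_i(x)$ span $T_xM$ at every $x$.
\item[{[A2]}] $\phi$ is a topologically mixing Anosov flow, and $W^s,W^u$ are not jointly integrable.
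\item[{[A3]}] For every $a<1$, the local holonomies of $W^s$ are uniformly $a$-H\"older.
\end{itemize}

\begin{remark}\label{rem:examples}
By \citet{PSW}, the holonomies of $W^s$ are $a$-H\"older if, for some $t>0$, we have $\|D\phi_t|_{E^s_x}\|\,\|D\phi_t|_{E^u_x}\|^a<1$ at every $x$, in a metric with $|\alpha|=1$. For a volume-preserving Anosov flow with $d=3$, the product $\|D\phi_t|_{E^s_x}\|\,\|D\phi_t|_{E^u_x}\|$ is bounded, so [A3] holds. In dimension three, joint integrability forces a suspension with constant roof \citep{Plante}, so [A2] reduces to mixing. In any dimension, geodesic flows with strictly quarter-pinched negative curvature satisfy [A2], being contact flows, and satisfy [A3] by \citet{HP}.
\end{remark}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model, on $f$, and on fixed parameters such as $N$ and $\eta$. They never depend on $\e$, on the time horizon, or on starting points. The symbols $O(\e^\infty)$ and $O(L^{-\infty})$ denote quantities that decay faster than every power. For measures, $\|\cdot\|$ is the total variation norm. We often use the elementary bound
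\begin{equation}\label{eq:cond}
 E_P\|P(U\in\cdot\mid U')-P'(U\in\cdot\mid U')\|\le2\|P-P'\|
\end{equation}
for two laws $P,P'$ of a pair $(U,U')$.

\subsection{Kallianpur--Striebel formula and the coefficients}
Fix a horizon $T$. Let $Q$ be the law under which $V$ and $Y$ are independent Brownian motions, and put
\[
 g_f(\e)=\int_Mf(\Phi^\e_{0,T}x)\exp\Bigl(\int_0^Th(\Phi^\e_{0,s}x)\cdot dY_s-\frac12\int_0^T|h(\Phi^\e_{0,s}x)|^2ds\Bigr)\nu(dx).
\]
The law of $(V,Y)$ under $P^\e$ has density $g_1(\e)$ with respect to $Q$. The Kallianpur--Striebel formula \citep{BC} reads
\[
 \pi^\e_T(f)=\Pi_T^\e(Y):=\frac{\rho^\e(f)}{\rho^\e(1)},\qquad \rho^\e(f)=E_Q[g_f(\e)\mid Y].
\]
The function $g_f$ is smooth in $\e$ \citep{Kunita}, and $g_1(0)=\rho^0(1)$ does not depend on $V$. By the symmetry $(\e,V)\mapsto(-\e,-V)$, the odd derivatives of $g_f$ at zero have conditional mean zero given $Y$. Define $a_n(f)$, and then $c_n^T=c_n^T(Y)$ by division of formal series:
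\begin{equation}\label{eq:coeff}
 a_n(f)=\frac{E_Q[g_f^{(2n)}(0)\mid Y]}{(2n)!\,\rho^0(1)},\qquad
 \sum_{n\ge0}c_n^Tz^n=\frac{\sum_{n\ge0}a_n(f)z^n}{\sum_{n\ge0}a_n(1)z^n}.
\end{equation}
This is the expansion of \citet{Ka,Kb}, arranged in pure powers of $\e$. The difference is that numerator and denominator are averaged over the initial point before the division. The leading term $c_0^T=\Pi_T^0$ is the filter without system noise.

For $t\ge T$, let $Y^{t,T}=(Y_{t-T+s}-Y_{t-T})_{0\le s\le T}$. Its law is always equivalent to Wiener measure. For arbitrary $t,T$, set
\[
 c_n(t,T)=c_n^{t\wedge T}(Y^{t,t\wedge T}),\qquad
 e_t^\e(f)=E^\e|f(X_t)-\pi_t^\e(f)|^2 .
\]

\subsection{Unstable discs}
We use three classical facts about mixing Anosov flows; see \citet{Anosov} and \citet{FH}. Fix a smooth adapted metric and a narrow cone field around $E^u$. A \emph{u-manifold} is a $d_u$-dimensional submanifold tangent to these cones, with second fundamental form bounded by a fixed large constant.
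\begin{itemize}
\item[(G1)] There is $\lambda>1$ such that every diffeomorphism close enough to $\phi_1$ in $C^2$ maps u-manifolds to u-manifolds and expands their tangent vectors by at least $\lambda$. The logarithm of its Jacobian along a u-manifold is uniformly Lipschitz.
\end{itemize}
Fix $r>0$ so small that intrinsic balls of radius $2r$ in u-manifolds are nearly flat graphs. On such balls, intrinsic and ambient distances are comparable. An \emph{admissible disc} $D$ is an intrinsic ball of radius $r$ whose centre is farther than $2r$ from the boundary of the u-manifold. Its normalized volume is denoted by $m_D$. A probability measure is \emph{regular} if it is a mixture of measures $m_D$. This is a version of the standard pairs of \citet{Dol04}.
\begin{itemize}
\item[(G2)] Between nearby u-manifolds, the map $\Psi$ in \eqref{eq:lag} is absolutely continuous, with Jacobian bounded above and below.
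\item[(G3)] Let $B$ be a small closed disc in a leaf of $W^u$, and let $\delta>0$. For all large $t$, the image $\phi_tD$ of every admissible disc contains a disc $\delta$-close to $B$ in $C^1$.
\end{itemize}
For (G3), note that mixing and compactness make the images of all small balls of a given radius uniformly dense. Points near the centre of $D$ lie on local weak stable leaves of points of $D$, so $\phi_tD$ also becomes uniformly dense. The inclination lemma then gives closeness in $C^1$.

\section{Failure of the expansion: a non-mixing example}\label{sec:example}

We first show what can go wrong in the flow direction. Suppose that $\phi$ is a suspension with constant roof. Then there are a smooth phase $\vartheta:M\to\mathbb R/2\pi\mathbb Z$ and $\gamma\neq0$ such that $\vartheta(\phi_tx)=\vartheta(x)+\gamma t$. Take $h=(\cos\vartheta,\sin\vartheta)$, and let $e_t^\e(h)$ be the sum of the errors of its two components.

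\begin{proposition}\label{prop:example}
In this model, under {\rm[A1]}, we have $e_t^0(h)\to0$ as $t\to\infty$. On the other hand, $e_t^\e(h)\ge c\,\e$ for small $\e>0$ and all $t\ge1/\e$.
\end{proposition}
\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$. For $\e=0$, the statistic $t^{-1}\int_0^te^{-i\gamma s}dY_s$ converges to $h(X_0)$ in $L^2$. This proves the first claim.

For the second, let $\ell=b/\e$, with $b\in(0,1)$ to be chosen. Revealing the whole past up to time $t-\ell$ can only lower the error. We may therefore start from a known point $x$ and estimate $h(X_\ell)$. By It\^o's formula and [A1], the lifted phase $\vartheta(X_s)-\vartheta(x)-\gamma s$ is a martingale with quadratic variation between $c\e^2s$ and $C\e^2s$, plus a term $O(\e^2s)$.

For small $\e$, the vector $(h(X_\ell)-h(\phi_\ell x))/(\e\sqrt\ell)$ thus has variance bounded below and fourth moment bounded above, independently of $b$. By the Paley--Zygmund inequality, there is $c_1>0$, independent of $b$, such that
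\[
 P\bigl(|h(X_\ell)-u|\ge c_1\e\sqrt\ell\bigr)\ge c_1\qquad\text{for all }u\in\mathbb R^2 .
\]
Now replace $Y$ by $\int_0^\cdot h(\phi_sx)ds+W$, which is independent of $X$. The relative entropy between the two laws of $(X,Y)$ is
\[
 \frac12E\int_0^\ell|h(X_s)-h(\phi_sx)|^2ds\le Cb^2 .
\]
For small $b$, Pinsker's inequality shows that every estimator errs by at least $c_1\sqrt{b\e}$ with probability at least $c_1/2$.
\end{proof}

Thus even the bound $|e_t^\e-e_t^0|\le C\e^2$ cannot hold uniformly in $t$. From now on we assume [A1]--[A3].

\section{Polynomial bounds for the coefficients and the remainder}\label{sec:poly}

The idea of this section is to move the initial point together with $\e$, so that the whole trajectory moves as little as possible. The displacement used below is the one of least squares shadowing \citep{WHB}. We regard it as a vector field on the space of sampled paths, where all of its derivatives have polynomial size.

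Embed $M$ in a Euclidean space, with a tubular neighbourhood $U$ and a nearest-point retraction $p$ that is smooth on $\bar U$. Divide $[0,T]$ into $k=\lceil T\rceil$ equal steps $[t_j,t_{j+1}]$. For $|\e|\le1$ and $z\in U$, put
\begin{align*}
 F_j(\e,z)&=\Phi^\e_{t_j,t_{j+1}}(pz),\\
 \ell_j(\e,z)&=\int_{t_j}^{t_{j+1}}h(\Phi^\e_{t_j,s}pz)\cdot dY_s-\frac12\int_{t_j}^{t_{j+1}}|h(\Phi^\e_{t_j,s}pz)|^2ds .
\end{align*}
Given $n\geq1$, let
\[
 R=2+\max_{j<k}\bigl(\|F_j\|_{C^{n+2}}+\|\ell_j\|_{C^{n+2}}\bigr).
\]
Under $Q$, each of these norms has bounded moments of all orders \citep{Kunita}. Under any $P^\e$, the increments of $(V,Y)$ over one step have a density with bounded second moment, because $h$ is bounded. Hence
\begin{equation}\label{eq:R}
 E^\e[R^q]\le C_qk\qquad(q\ge1,\ 0\le\e\le1).
\end{equation}

\begin{lemma}\label{lem:deriv}
There is $C$, depending on $n$, such that
\[
 |g_f^{(i)}(\e)|\le(kR)^Cg_1(\e)\qquad\text{for }0\le i\le n\text{ and }|\e|\le(kR)^{-C}.
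\]
\end{lemma}
\begin{proof}
Give $M\times U^k$ the measure $\nu\otimes{\rm Leb}$. For $\bm x=(x_0,\dots,x_k)$ in this space, put
\[
 \Xi(\e,\bm x)=\bigl(x_{j+1}-F_j(\e,x_j)\bigr)_{0\le j<k}.
\]
The zero set $\mathcal O_\e$ of $\Xi(\e,\cdot)$ consists of the sampled trajectories. It is compact and is parametrized by $x_0$. Let $D\Xi$ be the derivative in $\bm x$, and let $s(\e)$ be the minimum over $\mathcal O_\e$ of the least singular value of $D\Xi^*$.

\emph{Step 1: $s(0)\ge c/k$.} We solve $v_{j+1}-DF_jv_j=b_j$ along a trajectory of $\phi$. The map $DF_j$ annihilates normal vectors, so we take the normal part of $v_{j+1}$ to be that of $b_j$. We solve for the component in $E^s\oplus\mathbb R\alpha$ forward from zero at $j=0$. We solve for the component in $E^u$ backward from zero at $j=k$. All propagators used are bounded, so $|v_j|\le C\sum_i|b_i|$. This gives a right inverse of $D\Xi$ with norm at most $Ck$.

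\emph{Step 2: $s(\e)\ge c/(2k)$ for $|\e|\le(kR)^{-C}$.} Wherever $D\Xi$ is onto, define
\[
 \mathcal V=-D\Xi^*(D\Xi\,D\Xi^*)^{-1}\partial_\e\Xi .
\]
The flow of $\partial_\e+\mathcal V$ preserves $\Xi$, so it carries $\mathcal O_\e$ to $\mathcal O_0$. As long as $s\ge c/(2k)$, its speed is at most $Ck^{3/2}R$. The derivative of $D\Xi$ has norm at most $CR$. Hence $s(\e)\ge c/k-Ck^{3/2}R^2|\e|$ on this range, and the claim follows by continuity.

In particular, for these $\e$, the derivatives of $\mathcal V$ up to order $n$ are bounded by $(kR)^C$ on $\mathcal O_\e$.

\emph{Step 3: integration by parts.} Near $\mathcal O_\e$, use $(\e,x_0,\Xi)$ as coordinates. This change is triangular and preserves the measure. In the new coordinates, $\partial_\e+\mathcal V$ becomes $\partial_\e+\mathcal V_0$, where $\mathcal V_0$ acts on $x_0$ only. Thus $\operatorname{div}\mathcal V=\operatorname{div}_\nu\mathcal V_0$. For a smooth function $G(\e,\bm x)$, the divergence theorem on $M$ gives
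\[
 \frac d{d\e}\int_MG|_{\mathcal O_\e}\,d\nu=\int_M(\mathcal DG)|_{\mathcal O_\e}\,d\nu,\qquad
 \mathcal DG=\partial_\e G+\mathcal VG+G\operatorname{div}\mathcal V,
\]
where $\mathcal D$ is written in the original coordinates. Apply this identity $i$ times to $G=f(px_k)\exp\sum_j\ell_j(\e,x_j)$. By Step 2, $|\mathcal D^iG|\le(kR)^C\exp\sum_j\ell_j$ on $\mathcal O_\e$, and integration proves the lemma.
\end{proof}

\begin{proposition}\label{prop:poly}
There are constants $C_N\geq C_0\geq1$ such that the following statements hold as $L\to\infty$, uniformly in $T\le L$ and in the indicated range of $\e$.
\begin{enumerate}
\item[\rm(1)] If $\e\le L^{-C_0}$, the laws of $Y|_{[0,T]}$ under $P^\e$ and $P^0$ differ by at most $L^{C_0}\e+O(L^{-\infty})$. For $\mathcal E\in\mathcal Y_T$,
\[
 P^\e(\mathcal E)\le2P^0(\mathcal E)+O(L^{-\infty}),\qquad P^0(\mathcal E)\le2P^\e(\mathcal E)+O(L^{-\infty}).
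\]
\item[\rm(2)] If $\e\le L^{-C_N}$ and $B>0$, then outside an event of $P^0$-probability $O(L^{-\infty})$,
\[
 \Bigl|\Pi_T^\e-\sum_{n=0}^N\e^{2n}c_n^T\Bigr|\le L^{C_N}\e^{2N+2}+L^{-B}.
\]
\item[\rm(3)] There are locally bounded functions $e_n(T)$ such that, if $\e\le L^{-C_N}$,
\[
 \Bigl|e_T^\e(f)-\sum_{n=0}^N\e^{2n}e_n(T)\Bigr|\le L^{C_N}\e^{2N+2}+O(L^{-\infty}).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:R}, the event $\{R>L\}$ has probability $O(L^{-\infty})$ under each $P^\e$. On its complement, Lemma~\ref{lem:deriv} gives $|\log(g_1(\e)/g_1(0))|\le L^C\e$ for $\e\le L^{-C}$. Since $g_1(\e)$ is the density of $(V,Y)$, this proves (1).

Take $n=2N+2$, and apply Taylor's formula to $g_f$ on $\{R\le L\}$. Put $r^\e(f)=\rho^\e(f)/\rho^0(1)$. Averaging over $V$, we obtain
\[
 \Bigl|r^\e(f)-\sum_{i=0}^N\e^{2i}a_i(f)\Bigr|\le L^C\e^{2N+2}+\zeta,
\]
where
\[
 \zeta=C\,E^0\Bigl[1_{\{R>L\}}\Bigl(\frac{g_1(\e)}{g_1(0)}+(kR)^C\Bigr)\Bigm|Y\Bigr].
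\]
By \eqref{eq:R}, $E^0\zeta=O(L^{-\infty})$. Lemma~\ref{lem:deriv} at $\e=0$ also gives $\|a_i(f)\|_{L^q(P^0)}\le C_qL^C$ for all $q$, with an exponent independent of $q$. Thus, outside an event $\mathcal E$ with $P^0(\mathcal E)=O(L^{-\infty})$, we have $\zeta\le L^{-B-1}$ and $|a_i(f)|\le L^{C+1}$. We include in $\mathcal E$ the corresponding events for the functions $1$ and $f^2$. Since $a_0(1)=1$, division of the expansions proves (2).

For (3), write
\[
 e_T^\e(f)=E^0\bigl[r^\e(f^2)-r^\e(f)^2/r^\e(1)\bigr].
\]
The contribution of $\mathcal E$ is at most $\|f\|_\infty^2P^\e(\mathcal E)=O(L^{-\infty})$. Off $\mathcal E$, expand the integrand. Its coefficients are polynomials in the $a_i$, and we define $e_n(T)$ as their $P^0$-expectations. By the moment bounds, removing $\mathcal E$ changes these expectations by $O(L^{-\infty})$. As $B$ is arbitrary, (3) follows.
\end{proof}

\section{Coupling with a common observation and loss of memory}\label{sec:coupling}

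In this section we show that the filter has a short memory. There are four steps.
\begin{enumerate}
\item A shift along the flow is almost a symmetry of the model (Section~\ref{sec:sym}).
\item After a logarithmic time, the filter contains a regular part. Two regular laws can be coupled with the same observation, up to a small and uniformly distributed time lag (Sections~\ref{sec:regular} and \ref{sec:lagcoupling}).
\item Repeating this coupling removes the lag (Section~\ref{sec:remove}).
\item Such a coupling forces a conditional variance to decay (Section~\ref{sec:memory}).
\end{enumerate}

Let $K_n(x)$ be the law of $(Y|_{[0,n]},X_n)$ when $X_0=x$, and put $K_n\mu=\int K_n(x)\mu(dx)$. Kernels are concatenated by joining the observation increments and keeping only the last state. Let $S_\theta$ denote the push-forward by $(y,z)\mapsto(y,\phi_\theta z)$.

The \emph{overlap} $\ov(\mu,\mu')$ is the mass of $\mu\wedge\mu'$. The Hellinger distance $\Hel(\mu,\mu')=\|\sqrt{d\mu}-\sqrt{d\mu'}\|_2$ of two probability measures satisfies $\Hel^2\le\|\mu-\mu'\|\le2\Hel$. The function $\Hel^2$ is convex. Moreover, if two sequences of length $k$ have conditional laws within $\Hel^2\le\delta$ at each step, given any common history, then their joint laws satisfy $\Hel^2\le k\delta$.

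\subsection{Approximate symmetry}\label{sec:sym}

\begin{lemma}\label{lem:sym}
For $0<\e\le1$, $|\theta|\le1$ and $x,x'\in M$,
\begin{equation}\label{eq:sym}
 \Hel\bigl(S_\theta K_1(x),K_1(x')\bigr)\le C\bigl(|\theta|+\e^{-1}\dist(x',\phi_\theta x)\bigr).
\end{equation}
Consequently, $\Hel^2(S_\theta K_n(x),K_n(\phi_\theta x))\le C\theta^2n$ for integers $n\geq1$.
\end{lemma}
\begin{proof}
Let $\delta$ be the bracket on the right of \eqref{eq:sym}. Let $(x_s)_{0\le s\le1}$ be a minimizing geodesic from $x'$ to $\phi_\theta x$, and put
\[
 \xi_t^s=\Phi^\e_{0,t}(\phi_{-s\theta}x_s),\qquad Z^s=\phi_{s\theta}\xi_1^s,\qquad Y^s=\int_0^\cdot h(\xi^s_t)dt+W .
\]
The law $\mu_s$ of $(Y^s,Z^s)$ runs from $K_1(x')$ to $S_\theta K_1(x)$.

We use the standard Malliavin estimates for elliptic diffusions \citep[Chapter~2]{Nualart}. The stochastic flow and its derivatives in $(\e,x)$ are bounded in every Malliavin--Sobolev norm. At $\e=0$ we have $Z^s=\phi_1x_s$, so the two shifts cancel. Hence $\partial_sZ^s=O(\e\delta)$ in these norms. The Malliavin derivative of $Z^s$ with respect to $V$ is $\e A$. By [A1], both $A$ and $(AA^*)^{-1}$ are bounded in the same norms, uniformly in $\e$.

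Define
\[
 u=-\e^{-1}A^*(AA^*)^{-1}\partial_sZ^s,\qquad w_t=-(\partial_s+D_u)h(\xi_t^s).
\]
Both are $O(\delta)$ and depend only on $V$. The pair $(Y^s,Z^s)$ is unchanged to first order if we increase $s$ and simultaneously shift $V$ by $u$ and $W$ by $\int_0^\cdot w_tdt$. Integration by parts therefore gives
\[
 \frac d{ds}\mu_s(F)=-E\Bigl[F(Y^s,Z^s)\Bigl(D^*u+\int_0^1w_t\cdot dW_t\Bigr)\Bigr],
\]
where $D^*$ is the Skorokhod integral. The weight is $O(\delta)$ in $L^2$. In integrated form, the identity extends from smooth cylinder functions to bounded measurable $F$.

For a finite partition with cell probabilities $p_i(s)$, it follows that $\sum_ip_i'(s)^2/p_i(s)\le C\delta^2$. Thus $\|\sqrt{p(1)}-\sqrt{p(0)}\|_2\le C\delta$, and the supremum over partitions gives \eqref{eq:sym}.

Finally, the chain formed by the observation increments and $\phi_\theta X_j$ has kernel $z\mapsto S_\theta K_1(\phi_{-\theta}z)$. Comparing it with $K_1(z)$ at each step proves the last assertion.
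\end{proof}

Given any law $\mu$ and $A>1$, move the initial point uniformly within a ball of radius $\e^A$. By \eqref{eq:sym} with $\theta=0$, the resulting law $\tilde\mu$ satisfies
\begin{equation}\label{eq:jitter}
 \tilde\mu\le C\e^{-Ad}\nu,\qquad \|K_T\mu-K_T\tilde\mu\|\le C\e^{A-1}\quad(T\ge1).
\end{equation}

\subsection{The regular part of the filter}\label{sec:regular}
Until the end of Section~\ref{sec:remove}, fix $\eta\in(0,1/20)$ and put $\theta=\e^{3\eta}$. All statements concern sufficiently small $\e$.

\begin{lemma}\label{lem:regular}
For each $A\geq1$ there are an integer $n_0=O(\log(1/\e))$ and a probability kernel $\tilde K$ with $\|\tilde K(x)-K_{n_0}(x)\|\le\e^A$ and the following property. Under $\tilde K(x)$, the conditional law of the final state given the observation $y$ dominates $\e^\eta\mu_{x,y}$, where $\mu_{x,y}$ is regular. This holds for every $x$ and $y$.
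\end{lemma}
\begin{proof}
Put $\delta=\e^{A+2}$, and choose $n=n_0$ minimal with $\lambda^{-n}\le\delta^2$. Start the signal uniformly on the ball $D_x$ of radius $\delta$ about $x$ in $W^u(x)$. By \eqref{eq:sym}, this changes $K_n(x)$ by at most $C\e^{A+1}$.

Outside a $V$-event of probability $O(\e^\infty)$, all maps $\Phi^\e_{j,t}$ with $j<n$ and $j\le t\le j+1$ are $\sqrt\e$-close to $\phi_{t-j}$ in $C^2$. Then (G1) applies, and $\Gamma=\Phi^\e_{0,n}D_x$ is a u-manifold. For $z\in\Gamma$, let $\xi^z$ be the trajectory ending at $z$. Given $V$ and $Y$, the point $X_n$ has a density $q\propto Z/J$ on $\Gamma$. Here $Z(z)$ is the likelihood of $\xi^z$, and $J(z)$ is the Jacobian of $\Phi^\e_{0,n}$ along $D_x$.

Call $z$ \emph{good} if it is farther than $2r$ from $\partial\Gamma$ and $q\ge\e^{\eta/2}q(z)$ on the intrinsic ball $B(z,r)$. The first condition fails at $X_n$ only if $X_0$ is within $2r\delta^2$ of $\partial D_x$. This has probability $O(\delta)$.

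For $z,z'\in B(X_n,r)$, (G1) gives
\[
 \dist(\xi^z_t,\xi^{z'}_t)\le C\lambda^{t-n}\dist_\Gamma(z,z'),\qquad |\log J(z)-\log J(z')|\le C.
\]
Furthermore,
\[
 \log\frac{Z(z)}{Z(X_n)}=\int_0^n\bigl(h(\xi_t^z)-h(X_t)\bigr)\cdot dW_t-\frac12\int_0^n|h(\xi^z_t)-h(X_t)|^2dt .
\]
The last integral is bounded. Given $(V,X_0)$, the first is a Gaussian field on $B(X_n,r)$ whose increments have standard deviation at most $C\dist_\Gamma(z,z')$. By Dudley's bound and Gaussian concentration, its supremum has uniformly Gaussian tails. Hence $X_n$ is good with probability $1-O(\delta)$, where we count the exceptional $V$-event as not good.

The definition of goodness and Fubini's theorem give
\[
 \int_{\{z\text{ good}\}}m_{B(z,r)}\,q(z)\,dz\le C\e^{-\eta/2}\,q\,dz
\]
as measures on $\Gamma$. Average this inequality over $V$ given $Y$. The law of $X_n$ given $Y$ then dominates $c\,\e^{\eta/2}P(X_n\text{ is good}\mid Y)$ times a regular measure. The conditional probability is at least $1/2$ outside a set of observations of probability $O(\delta)$. On that set, replace the conditional law by a fixed $m_D$. This defines $\tilde K$.
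\end{proof}

\subsection{Coupling up to a time lag}\label{sec:lagcoupling}
We first match deterministic trajectories. This is where [A3] and the failure of joint integrability are used.

\begin{lemma}\label{lem:match}
There is $\theta_0>0$ such that, for any admissible discs $D,D'$, there are a set $D_0\subset D$ and maps $\Psi:D_0\to D'$ and $\tau:D_0\to\mathbb R$ with the following properties:
\begin{enumerate}
\item[\rm(1)] $\Psi_*(m_D|_{D_0})\le Cm_{D'}$;
\item[\rm(2)] $\dist(\phi_t\Psi\xi,\phi_{t+\tau(\xi)}\xi)\le Ce^{-ct}$ for $\xi\in D_0$ and $t\ge0$;
\item[\rm(3)] $m_D\{\xi\in D_0:\tau(\xi)\in I\}\ge c_a|I|^{1/a}$ for every interval $I\subset[-\theta_0,\theta_0]$ and every $a\in(0,1)$.
\end{enumerate}
The constants do not depend on $D,D'$.
\end{lemma}
\begin{proof}
By [A2], there are small strong unstable discs $B,B'$, with $\Psi B$ inside $B'$, whose lag is not constant. Moving $B'$ along the flow adds a constant to the lag. We may thus assume that the lag takes values both above $3\theta_0$ and below $-3\theta_0$, for some $\theta_0>0$.

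By (G3), there is a fixed integer $t_0$ such that $\phi_{t_0}D$ and $\phi_{t_0}D'$ contain discs $\tilde B$ and $\tilde B'$ as close to $B$ and $B'$ as we wish. Parametrize $\tilde B$ by a Euclidean ball. By continuity, the lag from $\tilde B$ to $\tilde B'$ exceeds $2\theta_0$ on one sub-ball and is below $-2\theta_0$ on another, both of the same fixed radius.

This lag is, up to sign, the flow coordinate of a strong stable holonomy into the flow box over $\tilde B'$. By [A3], it is uniformly $a$-H\"older. Join corresponding points of the two sub-balls by parallel segments. On each segment the lag passes through the midpoint of $I$, and so it stays in $I$ along a length at least $c_a|I|^{1/a}$. Fubini's theorem gives (3) on $\tilde B$. Properties (1) and (2) follow from (G2) and \eqref{eq:lag}. Pulling back by $\phi_{t_0}$ changes only the constants.
\end{proof}

Next we show that a large enough part of the noisy process follows deterministic trajectories closely.

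\begin{lemma}\label{lem:tube}
Let $\Lambda>0$ and $c_0\in(0,1)$. There is an integer $n=\Lambda\log(1/\e)+O(1)$ with the following property. For each admissible disc $D$ there are probability laws $(\mathsf P^{D,\xi})_{\xi\in D}$ on signal paths such that
\[
 \int\mathsf P^{D,\xi}\,m_D(d\xi)\le\e^{-\eta/3}P^\e_{m_D}(X|_{[0,n]}\in\cdot).
\]
Under $\mathsf P^{D,\xi}$, we have $\dist(X_t,\phi_t\xi)\le\sqrt\e$ for $t\le n$, and $\dist(X_n,\phi_n\xi)\le c_0\e$.
\end{lemma}
\begin{proof}
Write $J_t(\xi)=|\det D\phi_t|_{E^u_\xi}|$, and fix an integer $\ell\ge1$. Start the signal at $\exp_\xi(\e v)$ with $|v|\le c_0$. As $\e\to0$, the vector $\e^{-1}\exp^{-1}_{\phi_\ell\xi}X_\ell$ converges in probability, uniformly in $\xi$ and $v$, to a Gaussian vector. Its mean is $D\phi_\ell v$, and its covariance is
\[
 \Sigma=\int_0^\ell D\phi_{\ell-s}\Bigl(\sum_i\beta_i\beta_i^*\Bigr)(\phi_s\xi)\,D\phi_{\ell-s}^*\,ds .
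\]
The first and last units of time give $\Sigma\ge c(I+D\phi_\ell D\phi_\ell^*)$. In the splitting $E^s\oplus\mathbb R\alpha\oplus E^u$, the matrix $\Sigma$ is bounded above by $C$ times the block diagonal matrix with blocks $I$, $\ell$ and $D\phi_\ell|_{E^u}(D\phi_\ell|_{E^u})^*$. Thus $\det\Sigma\le C\ell J_\ell(\xi)^2$.

It follows that the Gaussian density is at least $c\,\ell^{-1/2}/J_\ell(\xi)$ on the unit ball. For $\e$ small in terms of $\ell$, we obtain
\begin{equation}\label{eq:onestep}
 P\Bigl(\dist(X_\ell,\phi_\ell\xi)\le c_0\e,\ \sup_{t\le\ell}\dist(X_t,\phi_t\xi)\le\sqrt\e\Bigr)\ge\frac{(C\ell)^{-1/2}}{J_\ell(\xi)},
\end{equation}
where $C$ does not depend on $\ell$.

Let $n$ be the first multiple of $\ell$ above $\Lambda\log(1/\e)$. Let $\mathcal E_\xi$ be the event that $X_t$ is within $\sqrt\e$ of $\phi_t\xi$ on $[0,n]$, and within $c_0\e$ at $t=0,\ell,\dots,n$. By \eqref{eq:onestep} and the Markov property,
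\[
 P^\e_{m_D}(\mathcal E_\xi)\ge c\,\e^{d_u}(C\ell)^{-n/(2\ell)}/J_n(\xi).
\]
Define $\mathsf P^{D,\xi}=P^\e_{m_D}(\cdot\mid\mathcal E_\xi)$.

Fix a path $\omega$. If $\omega\in\mathcal E_\xi\cap\mathcal E_{\xi'}$, the trajectories of $\xi$ and $\xi'$ remain within $2\sqrt\e$ of each other. By induction over integer times, they remain in one small intrinsic ball of the image u-manifold. Their intrinsic distance at time $n$ is therefore at most $C\e$. The Jacobian of $\phi_n$ along $D$ is comparable to $J_n$, since both are comparable to the determinant induced on $TM/(E^s\oplus\mathbb R\alpha)$. A change of variables now gives
\[
 \int1_{\mathcal E_\xi}(\omega)J_n(\xi)\,m_D(d\xi)\le C\e^{d_u}.
\]
The density of the mixture at $\omega$ is thus at most $C(C\ell)^{n/(2\ell)}$. This is at most $\e^{-\eta/3}$ if $\ell$ was chosen large enough.
\end{proof}

\begin{proposition}\label{prop:lag}
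There is an integer $n_1=O(\log(1/\e))$ such that, for any regular $\mu,\mu'$, there is a measure $\mathsf Q$ on triples $(y,z,\Delta)$ with the following marginals:
\begin{itemize}
\item that of $(y,z)$ is dominated by $K_{n_1}\mu$;
\item that of $(y,\phi_\Delta z)$ is dominated by $K_{n_1}\mu'$;
\item that of $\Delta$ is $\e^\eta$ times Lebesgue measure on $[-\theta,\theta]$.
\end{itemize}
The measure $\mathsf Q$ can be chosen measurably in $(\mu,\mu')$.
\end{proposition}
\begin{proof}
The set of solutions is weakly compact and has closed graph in $(\mu,\mu')$. A measurable selection therefore exists wherever this set is nonempty. By integration, it suffices to treat $\mu=m_D$ and $\mu'=m_{D'}$. Take $n$ from Lemma~\ref{lem:tube}, with $c_0$ small and with $\Lambda$ so large that the bound in Lemma~\ref{lem:match}(2) is $o(\e)$ at $t=n$. Put $n_1=n+1$.

Partition $[-\theta,\theta]$ into intervals $I$ with lengths in $[c_0\e/2,c_0\e]$. Apply Lemma~\ref{lem:match}(3) with $1/a-1<\eta/3$. It provides a measure below $m_D|_{D_0}$ that gives each set $\{\tau\in I\}$ the mass $\e^{\eta/3}|I|$ and has no other mass. Draw $\xi$ from this measure, and draw $\Delta$ uniformly from the interval containing $\tau(\xi)$. Draw paths $X$ and $X'$ independently from $\mathsf P^{D,\xi}$ and $\mathsf P^{D',\Psi\xi}$. Their marginals are dominated by $C\e^{-\eta/3}$ times the signal laws started from $m_D$ and $m_{D'}$. Moreover,
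\[
 \dist(X_t,X'_t)\le C(\sqrt\e+\theta+e^{-ct}),\qquad \dist(X_n',\phi_\Delta X_n)\le Cc_0\e,
\]
with the last constant $C$ independent of $c_0$.

The first bound gives $\int_0^n|h(X_t)-h(X'_t)|^2dt\le C$. By the Cameron--Martin theorem, the laws of the observation given $X$ and given $X'$ have a common part of a fixed mass $c>0$. Draw $y|_{[0,n]}$ from this part.

By the second bound and \eqref{eq:sym}, the laws $K_1(X_n)$ and $S_{-\Delta}K_1(X_n')$ have a common part of mass $1/2$, provided $c_0$ is small. Draw the last observation segment and $z$ from it.

After multiplication by $C^{-1}\e^{\eta/3}$, the resulting measure satisfies both dominations. Its $\Delta$-marginal is $c\,\e^{2\eta/3}$ times Lebesgue measure on $[-\theta,\theta]$. Scaling it down completes the proof.
\end{proof}

\subsection{Removal of the lag}\label{sec:remove}
We apply Proposition~\ref{prop:lag} with $\mu=\mu'$. It then describes two continuations of one past that produce the same observation and end at different phases. Choosing between them by a coin is a form of the Bernoulli part extraction of \citet{McD}. A few such choices smooth the phase down to very small scales.

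\begin{lemma}\label{lem:sums}
Let $q=\lceil\log^2(1/\e)\rceil$. Let $\Delta_1,\dots,\Delta_q$ be uniform on $[-\theta,\theta]$, let $b_1,\dots,b_q$ be uniform on $\{0,1\}$, and let $G$ be standard normal, all independent. Let $\psi$ be the density of $\sum_ib_i\Delta_i+\e^2G$ given the $\Delta_i$. Then
\[
 E\|\psi-\psi(\cdot-s)\|_{L^1}\le Cq^{-1/4}\qquad(|s|\le\theta).
\]
\end{lemma}
\begin{proof}
Rescale so that $\theta=1$. The Gaussian term then has a standard deviation $\sigma\in[\e^2,1]$, and
\[
 E|\hat\psi(u)|^2=e^{-\sigma^2u^2}\Bigl(\frac12+\frac{\sin u}{2u}\Bigr)^q\le e^{-\sigma^2u^2}e^{-cq\min(u^2,1)}.
\]
Plancherel's theorem gives $E\|\psi'\|_2^2\le Cq^{-3/2}+C\sigma^{-3}e^{-cq}\le Cq^{-3/2}$. The variance of $\psi$ is at most $q$. Outside the interval of length $4q$ centred at its mean, both densities therefore have mass $O(1/q)$. Inside this interval, their $L^1$ distance is at most $(4q)^{1/2}\|\psi'\|_2$.
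\end{proof}

\begin{proposition}\label{prop:overlap}
There is an integer $n_2\le\e^{-6\eta}$ such that $\ov(K_{n_2}\mu,K_{n_2}\mu')\ge\e^{4\eta}$ for all regular $\mu,\mu'$.
\end{proposition}
\begin{proof}
Take $\tilde K$ from Lemma~\ref{lem:regular} with $A=1$. Let $\mathsf K$ be $\tilde K$ followed by $K_{n_1}$, and put $\ell=n_0+n_1$. Then $\|\mathsf K(x)-K_\ell(x)\|\le\e$.

Apply Proposition~\ref{prop:lag} to the pair $(\mu_{x,y},\mu_{x,y})$, multiply by $\e^\eta$, and integrate over the first observation segment. We obtain a measure $\mathsf Q_x$ on triples $(y,z,\Delta)$ of mass $p=2\e^{5\eta}$, under which $\Delta$ is uniform on $[-\theta,\theta]$. Its marginals $\mathsf Q_x^0$ for $(y,z)$ and $\mathsf Q_x^1$ for $(y,\phi_\Delta z)$ are both dominated by $\mathsf K(x)$. Hence
\begin{equation}\label{eq:split}
 \mathsf K(x)=\mathsf R_x+\tfrac12\mathsf Q^0_x+\tfrac12\mathsf Q^1_x,\qquad \mathsf R_x\ge0 .
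\end{equation}

Starting from $Z_0=z$, generate $(y_j,Z_j,\Delta_j)$ from the probability kernel $x\mapsto\mathsf R_x\otimes\delta_0+\mathsf Q_x$. After $q$ nonzero values of $\Delta$ have occurred, use $\mathsf K(x)\otimes\delta_0$ instead. Until then, the conditional law of $\Delta_j$ does not depend on the past. The nonzero values are therefore independent and uniform. In $k=\lceil2q/p\rceil$ steps, all $q$ of them occur with probability $1-o(1)$.

Let $b_j$ be fair coins independent of this chain. For $|s|\le\theta$, put
\[
 \Theta_j=s+\sum_{i\le j}b_i\Delta_i,\qquad \hat X_j=\phi_{\Theta_j}Z_j .
\]
Then $|\Theta_j|\le(q+1)\theta$. By \eqref{eq:split}, the law of $(y_j,\hat X_j)$ given the whole past is $S_{\Theta_{j-1}}\mathsf K(Z_{j-1})$. By Lemma~\ref{lem:sym}, its squared Hellinger distance from $K_\ell(\hat X_{j-1})$ is at most $C(q^2\theta^2\ell+\e)$. By convexity, the same bound holds when we condition only on $(y_i,\hat X_i)_{i<j}$. The total over $k$ steps is
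\begin{equation}\label{eq:budget}
 Ck(q^2\theta^2\ell+\e)\le Cq^3\ell\,\e^{\eta}+Cq\,\e^{1-5\eta}=o(1).
\end{equation}
Thus $K_{k\ell}(\phi_sz)$ is within $o(1)$ of the law of $(y_1,\dots,y_k,\phi_{\Theta_k}Z_k)$.

Run the model for one more unit of time. By \eqref{eq:sym}, replacing $\Theta_k$ by $\Theta_k+\e^2G$ beforehand changes the outcome by $O(\e)$. The chain $(y_j,Z_j,\Delta_j)$ depends neither on $s$ nor on the coins. Conditioning on this chain and using Lemma~\ref{lem:sums}, we find
\[
 \sup_{z\in M,\ |s|\le\theta}\|K_{k\ell+1}(\phi_sz)-K_{k\ell+1}(z)\|=o(1).
\]

Finally, apply Proposition~\ref{prop:lag} to $\mu,\mu'$. It gives pairs $(z,\phi_\Delta z)$ with a common observation and total mass $2\e^{4\eta}$. Continue each pair with the common part of $K_{k\ell+1}(z)$ and $K_{k\ell+1}(\phi_\Delta z)$, which has mass at least $1/2$. This proves the claim with $n_2=n_1+k\ell+1$.
\end{proof}

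\subsection{Loss of memory}\label{sec:memory}
The next proof follows the conditional expectation of a function of $X_0$, as in \citet{CL} and \citet{KM}. Here its variance is contracted by the overlap of the joint laws of observation and final state.

\begin{theorem}\label{thm:forget}
Assume {\rm[A1]--[A3]}. For every $\eta>0$,
\[
 \sup_\mu\ \sup_{T\ge\e^{-\eta}}E^\e_\mu\bigl\|\pi_T^{\e,\mu}-\pi_T^{\e,\nu}\bigr\|=O(\e^\infty),
\]
where $\mu$ ranges over all probability measures on $M$.
\end{theorem}
\begin{proof}
It suffices to treat $T\ge\e^{-17\eta}$ for $\eta<1/20$. Fix $A>1$. By \eqref{eq:jitter} and \eqref{eq:cond}, at a cost of $O(\e^{A-1})$ we may assume that $\mu=g\nu$ with $g\le C\e^{-Ad}$. Bayes' formula gives
\begin{equation}\label{eq:bayes}
 E^\e_\mu\|\pi_T^{\e,\mu}-\pi_T^{\e,\nu}\|=E^\e\bigl|E^\e[g(X_0)\mid\mathcal Y_T,X_T]-E^\e[g(X_0)\mid\mathcal Y_T]\bigr| .
\end{equation}

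Take $\tilde K$ from Lemma~\ref{lem:regular} with error $\e^{A(d+1)+1}$. Consider a chain $(Z_j)$ started from $\nu$, each step of which is $\tilde K$ followed by $K_{n_2}$. Run it for $J=\lceil\e^{-10\eta}\log^2(1/\e)\rceil$ steps. This takes a time less than $T$, and we lengthen the last step so that it ends at $T$. Lengthening does not decrease overlaps. By \eqref{eq:cond}, using this chain in place of the true one changes the right-hand side of \eqref{eq:bayes} by $O(\e^A)$.

Let $\mathcal G_j$ be generated by the observations in the first $j$ steps, and put
\[
 r_j=E[g(Z_0)\mid\mathcal G_j,Z_j],\qquad v_j=E\Var(r_j\mid\mathcal G_j).
\]
Let $\mathcal H$ be generated by $\mathcal G_j$ and the $\tilde K$-part of the next observation. Let $O$ consist of the rest of that observation and $Z_{j+1}$. The Markov property gives $r_{j+1}=E[r_j\mid\mathcal H,O]$.

Condition on $\mathcal H$. Write $\chi$ for the law of $Z_j$, and write $r_j=r(Z_j)$. Let $k_x$ be the density of $O$ given $Z_j=x$, with respect to the product of Wiener measure and $\nu$. This density exists by ellipticity. By Lemma~\ref{lem:regular} and Proposition~\ref{prop:overlap}, any two of the $k_x$ have overlap at least $\e^{5\eta}$. With $\bar k=\int k_x\,\chi(dx)$, the Cauchy--Schwarz inequality yields
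\[
 \int\frac{k_xk_{x'}}{\bar k}\ge\Bigl(\int\sqrt{k_xk_{x'}}\Bigr)^2\ge\e^{10\eta}
\]
for $\chi$-almost all $x,x'$. Consequently,
\begin{align*}
 E[\Var(r_j\mid\mathcal H,O)\mid\mathcal H]
 &=\frac12\iint(r(x)-r(x'))^2\Bigl(\int\frac{k_xk_{x'}}{\bar k}\Bigr)\chi(dx)\chi(dx')\\
 &\ge\e^{10\eta}\Var(r_j\mid\mathcal H).
\end{align*}
By the decomposition of variance, $\Var(r_{j+1}\mid\mathcal H)\le(1-\e^{10\eta})\Var(r_j\mid\mathcal H)$. Since $\mathcal G_j\subset\mathcal H\subset\mathcal G_{j+1}$, we obtain $v_{j+1}\le(1-\e^{10\eta})v_j$. Hence
\[
 v_J\le C\e^{-2Ad}e^{-\log^2(1/\e)}=O(\e^\infty).
\]
The quantity in the theorem is therefore $O(\e^{A-1})$, and $A$ is arbitrary.
\end{proof}

We record two consequences, valid for every $\eta>0$ and uniformly in the initial laws. Conditioning on $\mathcal Y_{t-T}$ and using $\pi_{t-T}^{\e,\mu}$ as the prior gives
\begin{equation}\label{eq:F1}
 E^\e_\mu\bigl|\pi_t^{\e,\mu}(f)-\Pi_T^\e(Y^{t,T})\bigr|=O(\e^\infty)\qquad(t\ge T\ge\e^{-\eta}).
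\end{equation}
Taking $h=0$ gives
\begin{equation}\label{eq:F2}
 \|P^\e_\mu(X_s\in\cdot)-P^\e_{\mu'}(X_{s'}\in\cdot)\|=O(\e^\infty)\qquad(s,s'\ge\e^{-\eta}).
\end{equation}

\section{The time-uniform expansion}\label{sec:main}

For a long horizon $T$ and a large fixed $K$, both Proposition~\ref{prop:poly} and Theorem~\ref{thm:forget} apply at the noise level $T^{-K}$. We use such auxiliary noise levels to pass the loss of memory from the filter to its coefficients.

\subsection{Convergence of the coefficients}

\begin{lemma}\label{lem:transfer}
Let $\mathcal E_T$ be sets of observation paths on $[0,T]$ such that $P^0(Y^{T,T}\in\mathcal E_T)=O(T^{-\infty})$. Then $P^\e(Y^{t,T}\in\mathcal E_T)=O(T^{-\infty})$, uniformly in $t\ge T$ and $0\le\e\le(4T)^{-C_0}$.
\end{lemma}
\begin{proof}
First let $\e=0$ and $t\le4T$, and put $\delta=(4T)^{-C_0}$. Applying \eqref{eq:jitter} to the law of $X_{t-T}$ gives
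\[
 P^\delta(Y^{t,T}\in\mathcal E_T)\le C\delta^{-Ad}P^\delta(Y^{T,T}\in\mathcal E_T)+C\delta^{A-1}.
\]
By Proposition~\ref{prop:poly}(1), we can pass between $P^\delta$ and $P^0$ on both sides. Since $A$ is arbitrary, the claim follows in this case.

Next let $4T\le t'\le t\le2t'$, and put $\delta=t^{-K}$ with $K\geq C_0$. By \eqref{eq:F2}, the laws of $Y^{t,T}$ and $Y^{t',T}$ under $P^\delta$ differ by $O(t^{-\infty})$. Passing to $P^0$ changes each law by at most $t^{C_0-K}+O(t^{-\infty})$. Since $K$ is arbitrary, their laws under $P^0$ also differ by $O(t^{-\infty})$. Summing over dyadic times, we find that for every $t\ge4T$ the law of $Y^{t,T}$ under $P^0$ is within $O(T^{-\infty})$ of that of $Y^{4T,T}$. This settles the case $\e=0$.

For $\e>0$, put $L=\e^{-1/C_0}\ge4T$. If $t\le L$, use Proposition~\ref{prop:poly}(1). If $t>L$, then \eqref{eq:F2} allows us to replace $t$ by $L$ at a cost of $O(\e^\infty)$.
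\end{proof}

We shall also use the following consequence of Lagrange interpolation. If $P(z)=\sum_{i\le n}p_iz^i$ and $0<\delta\le1$, then
\begin{equation}\label{eq:interp}
 \max_{1\le j\le n+1}|P(j\delta^2)|\le\gamma\delta^{2n+2}\quad\Longrightarrow\quad\max_i|p_i|\le C\gamma\delta^2 ,
\end{equation}
where $C$ depends only on $n$.

\begin{lemma}\label{lem:cauchy}
For all $n$ and $B$, uniformly in $T\le T'\le2T$,
\[
 P^0\bigl(|c_n(T',T')-c_n(T',T)|>T^{-B}\bigr)=O(T^{-\infty}).
\]
\end{lemma}
\begin{proof}
Put $L=2T$ and $\delta=L^{-K}$ with $K>C_n$. Let $\e_j=\sqrt j\,\delta$ for $1\le j\le n+1$. By \eqref{eq:F1} and Markov's inequality,
\[
 |\Pi_{T'}^{\e_j}(Y^{T',T'})-\Pi_T^{\e_j}(Y^{T',T})|\le\delta^{2n+2}
\]
outside an event of $P^{\e_j}$-probability $O(T^{-\infty})$. By Proposition~\ref{prop:poly}(1), the same is true under $P^0$.

Expand both filters to order $n$ by Proposition~\ref{prop:poly}(2). For the second filter, Lemma~\ref{lem:transfer} controls the exceptional event. Outside an event of $P^0$-probability $O(T^{-\infty})$, the polynomial
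\[
 P(z)=\sum_{i=0}^n\bigl(c_i(T',T')-c_i(T',T)\bigr)z^i
\]
then satisfies the hypothesis of \eqref{eq:interp} with $\gamma=CL^{C_n}$. Its coefficients are at most $CL^{C_n-2K}$, and it remains to take $K$ large.
\end{proof}

\subsection{Expansion of the filter}
We write $\zeta^\e_t=O_P^\infty(\e^k)$ if
\[
 \lim_{K\to\infty}\ \limsup_{\e\to0}\ \sup_{t\ge0}P^\e(|\zeta_t^\e|>K\e^k)=0 .
\]
This is the notion of remainder used by \citet{Kb}, with the interval $[0,T]$ replaced by $[0,\infty)$. We can now prove the main result.

\begin{theorem}[Time-uniform expansion]\label{thm:main}
Assume {\rm[A1]--[A3]}. Let $h,f$ be smooth, and let $\nu$ have a smooth positive density. For every $N\geq0$ there is $\eta_0>0$ such that the following statements hold for $0<\eta\le\eta_0$ and $T_\e=\e^{-\eta}$.
\begin{enumerate}
\item[\rm(1)] We have $c_n(t,T_\e)=O_P^\infty(1)$ for every $n$, and
\[
 \pi_t^\e(f)=\sum_{n=0}^N\e^{2n}c_n(t,T_\e)+O_P^\infty(\e^{2N+2}).
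\]
\item[\rm(2)] For all $n$ and $B>0$ there is $C$ such that
\[
 P^\e\bigl(|c_n(t,T')-c_n(t,T)|>CT^{-B}\bigr)\le CT^{-B}
\]
for all $t\ge0$, all small $\e\ge0$, and $1\le T\le T'\le T_\e$. Here $T_\e=\infty$ when $\e=0$.
\item[\rm(3)] For an arbitrary initial law $\mu$, including a point mass, {\rm(1)} holds for $\pi_t^{\e,\mu}(f)$ under $P_\mu^\e$, with the same coefficients, uniformly in $t\ge2T_\e$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\eta_0=1/(2C_{N+1})$. Then $\e\le(4T_\e)^{-C_0}$ for small $\e$.

In (2) there is nothing to prove if $t\le T$. Otherwise, join $T$ to $T'\wedge t$ through the windows $T,2T,4T,\dots$. The difference between two consecutive coefficients is a function of the observations in the longer window. By Lemmas~\ref{lem:cauchy} and \ref{lem:transfer}, the $j$-th difference exceeds $(2^jT)^{-B}$ with $P^\e$-probability at most $C(2^jT)^{-B}$. Summation over $j$ proves (2).

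For fixed $T$, the variables $c_n(t,T)$ are tight, uniformly in $t$ and $\e$. Indeed, the $c_n^s$ with $s\le T$ have bounded moments under $P^0$, and observation laws on a bounded window have mutual densities with bounded moments. Together with (2), this gives $c_n(t,T_\e)=O_P^\infty(1)$.

Now apply Proposition~\ref{prop:poly}(2) at order $N+1$, with $L=T_\e$ and horizon $T=t\wedge T_\e$. Choose $B$ so that $L^{-B}\le\e^{2N+2}$. Since $L^{C_{N+1}}\e^2\le1$, we get
\[
 \Bigl|\Pi_T^\e(Y^{t,T})-\sum_{n=0}^{N+1}\e^{2n}c_n(t,T_\e)\Bigr|\le2\e^{2N+2}
\]
outside an event of $P^\e$-probability $O(\e^\infty)$. To bound this probability we use Proposition~\ref{prop:poly}(1) if $t\le T_\e$, and Lemma~\ref{lem:transfer} if $t>T_\e$. In the first case, $\Pi_T^\e(Y^{t,T})=\pi_t^\e(f)$. In the second, their difference is controlled by \eqref{eq:F1}. The term with $n=N+1$ is $O_P^\infty(\e^{2N+2})$, which proves (1).

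For (3), the estimate \eqref{eq:F1} holds for every $\mu$. By \eqref{eq:F2}, the laws of $Y^{t,T_\e}$ under $P^\e_\mu$ and $P^\e$ differ by $O(\e^\infty)$ when $t\ge2T_\e$.
\end{proof}

\begin{corollary}[Stability without system noise]\label{cor:zero}
Assume {\rm[A2]} and {\rm[A3]}. Let $h,f$ be smooth, and let $\nu,\nu'$ have smooth positive densities. Then
\[
 E^0_\nu\bigl|\pi_t^{0,\nu}(f)-\pi_t^{0,\nu'}(f)\bigr|=O(t^{-\infty}).
\]
\end{corollary}
\begin{proof}
Choose any vector fields satisfying [A1], and put $\delta=t^{-K}$. The laws $P^0_\nu$ and $P^0_{\nu'}$ have bounded mutual densities. By Proposition~\ref{prop:poly}(2), each of the two filters differs from its version at noise level $\delta$ by at most $2t^{C-2K}$, outside an event of probability $O(t^{-\infty})$. By Theorem~\ref{thm:forget} and Proposition~\ref{prop:poly}(1), the two noisy versions differ by $O(t^{-\infty})$ in $L^1(P^0_\nu)$. All these quantities are bounded by $\|f\|_\infty$, and $K$ is arbitrary.
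\end{proof}

\subsection{Expansion of the mean-square error}
No window is needed for the error of the filter.

\begin{theorem}\label{thm:mse}
Under the assumptions of Theorem~\ref{thm:main}, each function $e_n$ of Proposition~\ref{prop:poly} is bounded and has a limit $e_n(\infty)$, with $e_n(t)-e_n(\infty)=O(t^{-\infty})$. For every $N$,
\[
 \sup_{t\ge0}\Bigl|e_t^\e(f)-\sum_{n=0}^N\e^{2n}e_n(t)\Bigr|=O(\e^{2N+2}).
\]
\end{theorem}
\begin{proof}
Fix $\eta>0$. For $t\geq2T_\e$, \eqref{eq:F1} shows that $e_t^\e(f)$ is within $O(\e^\infty)$ of the error of $\Pi^\e_{T_\e}(Y^{t,T_\e})$. By \eqref{eq:F2}, the law of $(Y^{t,T_\e},X_t)$ varies with $t$ by $O(\e^\infty)$. Hence
\begin{equation}\label{eq:msestable}
 |e_t^\e(f)-e_{t'}^\e(f)|=O(\e^\infty)\qquad(t,t'\ge2\e^{-\eta}).
\end{equation}

Let $T\le T'\le2T$. Use \eqref{eq:msestable} and Proposition~\ref{prop:poly}(3) at the noise levels $\sqrt j\,(2T)^{-K}$, $1\leq j\leq n+1$. By \eqref{eq:interp}, $|e_n(T')-e_n(T)|\le CT^{C_n-2K}$ for every large $K$. Dyadic summation proves the assertions about $e_n$.

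Now take $\eta=1/(2C_{N+1})$ and $L=2T_\e$. For $t\le L$, the claimed expansion follows from Proposition~\ref{prop:poly}(3) at order $N+1$ and the boundedness of $e_{N+1}$. For $t>L$, replacing $t$ by $L$ changes $e_t^\e(f)$ and each $e_n(t)$ by $O(\e^\infty)$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $\phi$ be a smooth volume-preserving Anosov flow on a closed connected three-manifold, and assume {\rm[A1]}. Then $e_t^\e(f)$ has a time-uniform expansion in $\e^2$ for all smooth $h$ and $f$ if and only if $\phi$ is mixing.
\end{corollary}
\begin{proof}
If $\phi$ is mixing, use Remark~\ref{rem:examples} and Theorem~\ref{thm:mse}. Otherwise $\phi$ is a suspension with constant roof \citep{Anosov,Plante}. Its phase is constant along $W^s$ and $W^u$ and linear along the flow, so it is smooth by the regularity lemma of \citet{Journe}. Proposition~\ref{prop:example} then excludes the expansion, already for $N=0$.
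\end{proof}

\section{Discussion}\label{sec:discussion}

Under [A1]--[A3], the small-noise expansion remains valid for all time once it is averaged over a smooth initial law and computed on a recent window. The exponential growth seen along individual trajectories cancels in this average. For the mean-square error, the limits $t\to\infty$ and $\e\to0$ commute at every order.

The averaging has a price. The leading term is the filter of the deterministic flow, and the coefficients are built from integrals over the initial point, so we do not obtain a finite-dimensional filter. The constants are not explicit and may be very large for a strong sensor, because the detours of Section~\ref{sec:remove} are then rarely hidden from the observation.

The window $T_\e$ is part of the statement of Theorem~\ref{thm:main}. Part (2) shows that its length hardly affects the coefficients within the permitted range. Removing it altogether would require stability of the noiseless filter under an arbitrarily long record generated by the noisy model, which we have not proved.

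Assumption [A3] enters only through Lemma~\ref{lem:match}(3). The comparison between $\theta^2$ and $\theta^{1/a}$ behind \eqref{eq:budget} suggests that a H\"older exponent above $1/2$ might be enough. This extension remains open, as does the case of attractors with singularities such as that of the Lorenz system.

\end{document}
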